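# Selfish Embeddings: The Exact Price of Anarchy of Cordial Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cordial learning, agents with correlated inputs and different labels exchange low-dimensional embeddings, and each agent trains its embedding for its own loss only. Shitrit and Bistritz showed that in a linear model this costs nothing, provided that the received embeddings are residualized and the tasks satisfy an exact alignment condition. We determine what it costs in general. For arbitrary labels, we compute the exact price of anarchy of the linear game, both with and without residualization. It is given by a semidefinite program in the optimal coordination matrix and the smallest eigenvalue of the input covariance, and it is approached by Gaussian instances with a unique equilibrium. Without residualization, the price is finite if and only if a diagonal stability condition holds. We also give a two-time-scale algorithm that exchanges only embeddings and whose average loss meets this bound with probability one. In particular, it converges to the centralized loss in every contractive linear peer-effects model.

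**Keywords:** Distributed Training, Price of Anarchy, Learning in Games, Diagonal Stability, Stochastic Approximation

## 1 Introduction

A shared embedding has two jobs. It helps its owner predict a label, and it tells the other agents something about an input they cannot see. In the cordial learning (CL) scheme of Shitrit and Bistritz (2026), only the first job is trained. No agent receives the label, loss or gradient of another.

Shitrit and Bistritz prove that this can be globally optimal in a linear model. Their proof needs two ingredients. The first is *residualization*: each agent removes from the messages it receives the part explained by its own input. The second is an *alignment condition*: the predictor that an agent would learn in isolation must contain everything the others need from it. When inputs have higher dimension than labels, an arbitrarily small perturbation can destroy alignment. Moreover, their neural network experiments use raw messages, without residualization.

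The following scenarios are not covered by that guarantee.

**Peer Effects:** Each label is the sum of a local effect and a weighted combination of the other labels, as when the acceleration of a vehicle responds to those of its neighbors. With correlated inputs, alignment can fail however weak the interaction is.

**Common Label:** All agents predict the same quantity, as in vertical federated learning. An isolated predictor then uses local proxies for the features of other agents, so it is generally the wrong message to send.

**Conflicting Needs:** Two receivers want different features of the same input, and no short message serves both. Some loss is unavoidable, and selfish training adds to it.

Our goal is to determine how much selfish training adds. The answer depends on the matrix $\Lambda$ of weights that the agents give to each other's messages in the optimal design. We find the exact worst-case ratio between equilibrium loss and optimal loss for every $\Lambda$ and every level of input correlation. When the correlation is unrestricted and $\Lambda$ is invertible, the ratios are

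$$
\frac{1}{1-\min_D\|I-D\Lambda^{-1}\|_2^2}\quad\text{(raw messages)},\qquad 1+\min_D\|\Lambda-D\|_2^2\quad\text{(residualized messages)},
$$

where $D$ ranges over block diagonal matrices.

A bound on equilibria does not by itself say anything about training, since learning in games need not converge. We therefore give an algorithm with raw messages whose average loss obeys the same bound, whether or not its parameters converge. It reverses the time scales of CL, so that the coordination layers are fast and the embeddings are slow. In the first two scenarios above, its loss converges to that of the centralized linear predictor.

## 2 Previous Work

Both games that we study are taken from Shitrit and Bistritz (2026). Their alignment condition says exactly that the residualized architecture can match the centralized loss. Optimality of their equilibrium is thus the zero-loss case of one of our bounds. Our convergence proof borrows their way of applying the Robbins–Siegmund theorem to two time scales, with the roles of the layers exchanged.

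The game with raw messages is older. Its best-response dynamics is the DANSE algorithm of Bertrand and Moonen (2010), which reaches the centralized estimator when all labels are invertible linear images of one latent vector. Musluoglu and Bertrand (2022) treat other objectives under the analogous assumption. Plata-Chaves et al. (2015) consider partially overlapping latent sources. Didier et al. (2026) recover optimality for such sources with messages whose dimension grows with the number of shared sources. We keep the message dimension fixed and assume no latent model. To our knowledge, no approximation ratio was known for the equilibria of either game.

Exchanging predictions of a single common label is studied by Kong and Schoenebeck (2023), Collina et al. (2025), Kearns et al. (2026) and Bateni et al. (2026). There, all agents have the same objective. Our agents have different labels, so a better message for the sender can be a worse one for the receiver.

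Extending equilibrium bounds to learning dynamics is the idea behind smoothness and local smoothness (Roughgarden, 2015; Roughgarden and Schoppmann, 2015). Nadav and Roughgarden (2010) relate such bounds to convex duality. Chen et al. (2026) give an exact spectral price of anarchy for a pricing game with a concave quadratic objective and a fixed interaction matrix. In CL the objective is nonconvex, and the players choose the interaction matrix.

Several classical ideas enter our proofs. The ratio for raw messages has the form of a Petrov–Galerkin quasi-optimality constant (Xu and Zikatanov, 2003). The duality behind our threshold is that of diagonal stability (Barker et al., 1978). Our embedding update omits the derivative of the output layer, as the Isotron does (Kalai and Sastry, 2009). Its mean is nearly orthogonal to the current iterate, in the spirit of Blackwell (1956).

## 3 Problem Formulation

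There are $N\ge2$ agents. Agent $i$ has an input $X_i\in\mathbb R^d$ and a label $Y_i\in\mathbb R^m$, where $m\le d$. We stack them into $X$ and $Y$, and set $n=Nm$. An *instance* is a joint distribution of $(X,Y)$ with finite second moments and whitened inputs, $\mathbb E\{X_iX_i^T\}=I$. The labels may depend on the inputs in any way.

For random vectors, $\langle v,w\rangle=\mathbb E\{v^Tw\}$ and $\|v\|^2=\langle v,v\rangle$. Euclidean length is $|\cdot|$. For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ is the spectral norm. Let $H_i$ be the span of the coordinates of $X_i$, and let $H=\sum_iH_i$.

**Assumption 1.** The matrix $\Sigma=\mathbb E\{XX^T\}$ satisfies $\Sigma\succeq\lambda I$, where $\lambda\in(0,1]$. Equivalently,

$$
\Big\|\sum_jf_j\Big\|^2\ge\lambda\sum_j\|f_j\|^2\qquad\text{for all }f_j\in H_j.\tag{1}
$$

Every instance without redundant features satisfies this for some $\lambda$. Uncorrelated inputs have $\lambda=1$.

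We write $P_A$ for the orthogonal projection onto a space $A$ of random variables. It acts on vectors coordinate by coordinate, so it commutes with constant matrices. For $v=(v_1,\dots,v_N)$, let $Pv=(P_{H_1}v_1,\dots,P_{H_N}v_N)$. A random vector $u\in\mathbb R^n$ is *local* if $Pu=u$, that is, if $u_i=M_iX_i$ for some $M_i\in\mathbb R^{m\times d}$.

### 3.1 Linear Mean-Squared Error Games

A *coordination matrix* is an $n\times n$ matrix $\Lambda$ with $m\times m$ blocks and $\Lambda_{ii}=I$. A *profile* is a pair $(u,\Lambda)$ with $u$ local. Agent $i$ chooses its message $u_i$ and the $i$-th block row of $\Lambda$, and pays $\|Y_i-\hat Y_i\|^2$. The predictions are

$$
\hat Y=\Lambda u\quad\text{(raw game)},\qquad \hat Y=u+(I-P)\Lambda u\quad\text{(residualized game)}.\tag{2}
$$

The centralized linear predictor is $y=P_HY$. We measure a profile by its total *excess loss*

$$
\mathcal E(u,\Lambda)=\|Y-\hat Y\|^2-\|Y-y\|^2=\|y-\hat Y\|^2 .
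$$

Let $S_i\subseteq H_i$ be the span of the coordinates of $u_i$, and let $S=\sum_iS_i$. In both games, the predictions available to agent $i$ are exactly the vectors with coordinates in $H_i+S$. Hence a profile is a pure Nash equilibrium (NE) if and only if

$$
y_i-\hat Y_i\perp H_i+S\qquad\text{for all }i.\tag{3}
$$

## 4 Algorithm and Performance

Let $\mathcal D$ be the space of block diagonal $n\times n$ matrices, and let $\operatorname{bd}(G)$ be the block diagonal part of $G$. Define

$$
\Phi(G)=\lambda\operatorname{bd}(G)+(1-\lambda)G .
$$

For a coordination matrix $\Lambda$ and $B\in\{\Lambda,I\}$, consider the least $g\ge0$ for which some $D\in\mathcal D$ satisfies

$$
\Phi\big((\Lambda-D)^T(\Lambda-D)\big)\preceq g\,\Phi(B^TB).\tag{4}
$$

We call this value $\gamma=\gamma(\Lambda,\lambda)$ when $B=\Lambda$, and $\tau=\tau(\Lambda,\lambda)$ when $B=I$. The left side of (4) equals

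$$
\Phi(\Lambda^T\Lambda)-D^T\Phi(\Lambda)-\Phi(\Lambda)^TD+D^TD,\tag{5}
$$

so a Schur complement turns both definitions into semidefinite programs.

Taking traces in (4) gives $\|\Lambda-D\|^2\le g\|B\|^2$. Thus the minimum is attained, and it is positive unless $\Lambda=I$. The choice $D=0$ shows that $\gamma\le1$. Also, $\Phi(B^TB)\succeq\lambda I$, because $\operatorname{bd}(B^TB)\succeq I$.

Our first theorem gives the exact price of anarchy of each game, relative to that game's own optimum.

**Theorem 2.** *Fix a coordination matrix $\Lambda$ and $\lambda\in(0,1]$. Let*

$$
\mathsf P=\frac1{1-\gamma}\in[1,\infty]\quad\text{in the raw game},\qquad \mathsf P=1+\tau\quad\text{in the residualized game}.
$$

*All instances below satisfy Assumption 1 with this $\lambda$.*

*(a) If $\mathsf P<\infty$, then in every instance the excess loss of every NE satisfies $\mathcal E^{\rm NE}\le\mathsf P\cdot\mathcal E(a,\Lambda)$ for all local $a$.*

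*(b) Let $\Lambda\ne I$ and $c<\mathsf P$. There is a Gaussian instance with $d=2m$ and $Y=y$ that has a unique optimal profile and a unique NE. The optimal profile has coordination matrix $\Lambda$, and $\mathcal E^{\rm NE}>c\,\mathcal E^{\rm OPT}$.*

*(c) In the raw game, the following are equivalent:*

1. *$\mathsf P<\infty$.*
2. *The matrix $\Phi(\Lambda)=\lambda I+(1-\lambda)\Lambda$ satisfies $D^T\Phi(\Lambda)+\Phi(\Lambda)^TD\succ0$ for some $D\in\mathcal D$.*
3. *In every instance where some profile $(a,\Lambda)$ has zero excess loss, every NE has zero excess loss.*

Since the NE in (b) is unique, selecting the best equilibrium does not improve the ratio. For $m=1$, condition 2 is Lyapunov diagonal stability of $\Phi(\Lambda)$.

In the residualized game, the equilibrium messages are the isolated predictors $u=Py$, which the algorithm of Shitrit and Bistritz is designed to learn. In the raw game, the best message of an agent depends on the messages of all the others. We train it as follows.

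---

**Algorithm 1: Cordial Learning with Raw Messages**

**Initialization:** Each agent $i$ picks any $M_i\in\mathbb R^{m\times d}$ with orthonormal rows, and any $\Theta_{i1},\dots,\Theta_{iN}\in\mathbb R^{m\times m}$.

**For $t=0,1,\dots$, on a fresh sample $(X,Y)$, each agent $i$ does the following:**

1. **Communication:** Send $u_i=M_i(t)X_i$ to all other agents.
2. **Residual:** Compute $R_i=Y_i-\sum_{j=1}^N\Theta_{ij}(t)u_j$.
3. **Update $\Theta_{ij}$ for all $j$, including $j=i$:** $\Theta_{ij}(t+1)=\Theta_{ij}(t)+\eta(t)R_iu_j^T$.
4. **Update $M_i$:** $M_i(t+1)=\Pi\big[M_i(t)+\varepsilon(t)R_iX_i^T\big]$, where $\Pi$ returns a nearest matrix with orthonormal rows.

---

The block $\Theta_{ii}$ carries the scale that $\Pi$ removes. When $\operatorname{bd}(\Theta)$ is invertible, $\Theta u$ is the prediction of the raw profile $(\operatorname{bd}(\Theta)u,\ \Theta\operatorname{bd}(\Theta)^{-1})$. The algorithm estimates no covariances and does not know $\lambda$ or $\Lambda$.

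Let $\mathcal E_t$ be the excess loss of the predictor at iteration $t$ on an independent sample. Define

$$
s_T=\sum_{t<T}\varepsilon(t),\qquad \bar{\mathcal E}_T=\frac1{s_T}\sum_{t<T}\varepsilon(t)\,\mathcal E_t .
$$

**Theorem 3.** *Run Algorithm 1 on IID samples from an instance that satisfies Assumption 1, $\mathbb E|X|^4<\infty$ and $\mathbb E\{|X|^2|Y|^2\}<\infty$. Let the step sizes be positive, with*

$$
\sum_t\varepsilon(t)=\infty,\qquad\sum_t\eta^2(t)<\infty,\qquad\sum_t\frac{\varepsilon^2(t)}{\eta(t)}<\infty .
$$

*Then the following hold with probability one.*

*(a) For every raw profile $(a,\Lambda)$ with $\gamma(\Lambda,\lambda)<1$,*

$$
\bar{\mathcal E}_T\le\frac{\mathcal E(a,\Lambda)}{1-\gamma(\Lambda,\lambda)}+O\Big(\frac1{s_T}\Big).
$$

*The implied constant may depend on the instance, the profile and the sample path.*

*(b) If one such profile has zero excess loss, then $\mathcal E_t\to0$.*

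*(c) On the raw-game instances constructed for Theorem 2(b), $\bar{\mathcal E}_T\to\mathcal E^{\rm NE}$. Hence the factor in (a) cannot be improved for this algorithm.*

For example, take $\varepsilon(t)=(t+1)^{-3/4-\kappa}$ and $\eta(t)=(t+1)^{-1/2-\kappa}$ with $0<\kappa<1/4$. The error term in (a) is then $O(T^{-1/4+\kappa})$.

## 5 Equilibrium and Convergence Analysis

This section contains the four lemmas behind the theorems, which are proved in Appendices B and C. Given messages $u$, we write

$$
Q=I-P_S,\qquad r=Qy .
$$

Thus $r$ is the part of the centralized predictor that the messages do not explain. All agents hear the same messages, so one projection $Q$ serves all of them. The first lemma shows that this projection preserves the bound (1).

**Lemma 4.** *Let $u$ and $a$ be local, let $z=Qa$, and let $(g,D)$ satisfy (4). Then*

$$
\|(\Lambda-D)z\|^2\le g\|Bz\|^2,\qquad\|Bz\|^2\ge\lambda\|z\|^2,\qquad\|z\|^2\ge\lambda\sum_i\|a_i-P_{S_i}a_i\|^2 .
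$$

**Proof.** For $f_j\in H_j$, inequality (1) gives

$$
\Big\|Q\sum_jf_j\Big\|^2=\min_{s_j\in S_j}\Big\|\sum_j(f_j-s_j)\Big\|^2\ge\lambda\sum_j\|f_j-P_{S_j}f_j\|^2\ge\lambda\sum_j\|Qf_j\|^2 .
$$

The first inequality, applied to one coordinate of $a$ at a time, proves the third claim.

Taking $f_j=c_j^Ta_j$ for arbitrary vectors $c_j$ shows that $G=\mathbb E\{zz^T\}$ satisfies $G\succeq\lambda\operatorname{bd}(G)$. It follows that $G=\Phi(G')$ for some $G'\succeq0$. Indeed, if $\lambda<1$, take $G'=(G-\lambda\operatorname{bd}(G))/(1-\lambda)$. If $\lambda=1$, then $G-\operatorname{bd}(G)$ is positive semidefinite with zero trace, so it vanishes and $G'=G$ works.

The map $\Phi$ is self-adjoint for the trace inner product. Hence, for every $n\times n$ matrix $C$,

$$
\|Cz\|^2=\operatorname{Tr}\big(\Phi(C^TC)\,G'\big).\tag{6}
$$

The first two claims now follow from (4) and from $\Phi(B^TB)\succeq\lambda I$. ∎

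The next lemma compares arbitrary messages with an arbitrary profile. Its error term is the correlation of $r$ with a local vector that does not depend on $u$. This is why it applies to equilibria and to training alike.

**Lemma 5.** *Let $(a,\Lambda)$ be a raw profile, and let $D$ attain $\gamma(\Lambda,\lambda)$. For all messages $u$,*

$$
(1-\gamma)\|r\|^2\le\mathcal E(a,\Lambda)+2\langle r,Da\rangle .
$$

**Proof.** Let $z=Qa$. Since $Qr=r$, we have $\langle r,Dz\rangle=\langle r,Da\rangle$. Therefore

$$
\begin{aligned}
\mathcal E(a,\Lambda)&\ge\|Q(y-\Lambda a)\|^2\\
&=\|r\|^2-2\langle r,Da\rangle-2\langle r,(\Lambda-D)z\rangle+\|\Lambda z\|^2\\
&\overset{(a)}{\ge}\|r\|^2-2\langle r,Da\rangle-2\sqrt\gamma\,\|r\|\,\|\Lambda z\|+\|\Lambda z\|^2\\
&\overset{(b)}{\ge}(1-\gamma)\|r\|^2-2\langle r,Da\rangle,
\end{aligned}
$$

where (a) uses Cauchy–Schwarz and Lemma 4, and (b) completes the square. ∎

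The dual of (4) supplies the inputs of the worst-case instances.

**Lemma 6.** *Let $g$ be the optimal value of (4). There are whitened, centered, jointly Gaussian inputs $W_i\in\mathbb R^m$ satisfying Assumption 1, and a vector $z$ that is local for them, such that*

$$
\|Bz\|=1,\qquad\|(I-P)\Lambda z\|^2=g .
$$

**Proof.** The set $\mathcal K=\{G'\succeq0:\operatorname{Tr}(\Phi(B^TB)G')=1\}$ is compact and convex, and

$$
g=\min_{D\in\mathcal D}\ \max_{G'\in\mathcal K}\ \operatorname{Tr}\Big(\Phi\big((\Lambda-D)^T(\Lambda-D)\big)G'\Big).
$$

The objective is continuous, convex in $D$ and linear in $G'$. By the minimax theorem (Sion, 1958), there is $G'\in\mathcal K$ at which the infimum over $D$ equals $g$.

Let $z\sim\mathcal N(0,\Phi(G'))$. By (6), $\|Bz\|=1$ and $\inf_D\|(\Lambda-D)z\|^2=g$. Let $W_i$ be an orthonormal basis of the span of $z_i$, completed to $m$ coordinates by independent standard Gaussians. Then (1) holds, because $\Phi(G')\succeq\lambda\operatorname{bd}(\Phi(G'))$. The minimizing $Dz$ is the least squares fit of each $(\Lambda z)_i$ from $z_i$, which is $P\Lambda z$. ∎

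We now turn to Algorithm 1. Let $M=\operatorname{diag}(M_1,\dots,M_N)$, so that $u=MX$ and $MM^T=I$. Define

$$
\Theta^\circ(M)=\mathbb E\{YX^T\}M^T(M\Sigma M^T)^{-1},\qquad\Delta_t=\Theta(t)-\Theta^\circ(M(t)).
$$

Then $\Theta^\circ(M)u=P_Sy$, so $\Delta_t$ is the tracking error of the coordination layers. Let $r_t$ be the vector $r$ for the messages $M(t)X$, and set

$$
b_t=\varepsilon(t)\|\Delta_t\|+\varepsilon^2(t)\big(1+\|\Delta_t\|^2\big).
$$

Norms and inner products involving $r_t$ are taken over an independent sample. The last lemma, proved in Appendix A, says that the equilibrium condition (3) holds on average along the trajectory.

**Lemma 7.** *Under the assumptions of Theorem 3, with probability one, $\Delta_t\to0$, $\sum_tb_t<\infty$, and*

$$
\sup_T\Big|\sum_{t<T}\varepsilon(t)\langle r_t,f\rangle\Big|<\infty\qquad\text{for every local }f.
$$

## 6 Examples

We first evaluate the bounds in the linear model. We then apply the orthogonality argument of Section 5 to a nonlinear classification game.

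### 6.1 Linear Model

**Uncorrelated Inputs.** For $\lambda=1$, inequality (4) splits into blocks and $D=I$ is optimal. Both games have

$$
\mathsf P=1+\max_j\Big\|\sum_{i\ne j}\Lambda_{ij}^T\Lambda_{ij}\Big\|_2 .\tag{7}
$$

The price is set by the agent on whom the others rely most. In particular, no bound independent of $\Lambda$ is possible.

**Unrestricted Correlation.** The map $\Phi$ preserves the semidefinite order and fixes $I$. Hence, for every $\lambda$,

$$
\tau\le\min_{D\in\mathcal D}\|\Lambda-D\|_2^2,\qquad\gamma\le\min_{D\in\mathcal D}\|I-D\Lambda^{-1}\|_2^2,\tag{8}
$$

the latter for invertible $\Lambda$. Both become equalities in the limit $\lambda\to0$, as one sees by passing to the limit in (4) along a convergent subsequence of optimal matrices $D$. This gives the formulas in the introduction.

**Two Agents.** Let $N=2$ and $m=1$, and let $\varrho$ be the largest canonical correlation between the inputs, so that we may take $\lambda=1-\varrho$. Condition 2 of Theorem 2(c) asks for $D_1,D_2>0$ with $4D_1D_2>\varrho^2(D_1\Lambda_{12}+D_2\Lambda_{21})^2$. The raw price is therefore finite exactly when

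$$
\varrho^2\Lambda_{12}\Lambda_{21}<1 .
$$

**Peer Effects.** Let $Y=\Omega Y+f+\nu$, where $\|\Omega\|_2<1$, $f$ is local and $\nu\perp H$. The matrix $A=(I-\Omega)^{-1}$ has a positive definite symmetric part, so $D=\operatorname{bd}(A)^{-1}$ exists. With $\Lambda=AD$, the raw profile $(D^{-1}f,\Lambda)$ has zero excess loss. Since $I-D\Lambda^{-1}=\Omega$, (8) gives $\gamma\le\|\Omega\|_2^2<1$. Thus every raw NE attains the centralized loss, and Algorithm 1 converges to that loss, for every $\lambda>0$.

**Common Label.** If all labels are equal, zero excess loss is attained in the raw game with $\Lambda_{ij}=I$ for all $i,j$. For this matrix,

$$
\mathsf P=N/\lambda .
$$

Indeed, $\Lambda^T\Lambda=N\Lambda$ and $\Phi(\Lambda)\succeq\lambda I$, so $D=\lambda I$ satisfies (4) with $g=1-\lambda/N$. Conversely, pairing (4) with $(NI-\Lambda)/(N-1)\succeq0$ gives

$$
g\lambda Nn\ge\lambda Nn-2\lambda\operatorname{Tr}D+\|D\|^2\ge\lambda Nn-\lambda^2n .
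$$

Optimality for exactly equal labels is known from DANSE. The factor $N/\lambda$ extends it to labels that are only approximately equal.

**Residualization Can Hurt.** Let $X_1=(x_1,x_1')$ and $X_2=(x_2,x_2')$ have standard Gaussian coordinates, whose only correlation is $\mathbb E\{x_1'x_2\}=\varrho\in(0,1)$. For $0<\alpha\le1$, let

$$
Y_1=x_1+\alpha x_2,\qquad Y_2=x_2+\alpha x_1 .
$$

This is a peer-effects model for $\alpha<1$ and a common label for $\alpha=1$, so the loss of Algorithm 1 tends to zero. In the residualized game, agent 1 sends $x_1+\alpha\varrho x_1'$. Agent 2 cannot recover $Y_2$ from this message and $X_2$, so its loss stays positive. In the other direction, an aligned instance need not have a raw profile with zero excess loss. Neither architecture dominates the other.

### 6.2 Multi-Digit Classification

In the multi-digit tasks of Shitrit and Bistritz, the digits have a joint prior $\pi$ and the images are independent given the digits. With one-hot labels and positive likelihoods, the posterior has the form

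$$
\Pr(Y=\upsilon\mid X)\propto\pi(\upsilon)\exp\Big(\sum_ia_i(X_i)^T\upsilon_i\Big),\tag{9}
$$

where $a_i$ is a vector of log-likelihoods. Consider the idealized game in which agent $i$ chooses any measurable message $u_i(X_i)\in\mathbb R^m$, predicts by any measurable function of $u$, and pays the cross-entropy. This game has a trivial optimal equilibrium, in which the messages encode the inputs. It has no suboptimal one.

**Proposition 8.** *If (9) holds with integrable $a_i(X_i)$, then at every NE each agent $i$ predicts $\mathbb E\{Y_i\mid X\}$, whatever the distribution of $X$.*

**Proof.** By deviating to a Borel injective message, agent $i$ can predict $\mathbb E\{Y_i\mid X_i,u\}$. Cross-entropy is strictly proper, so this is its equilibrium prediction. That prediction is a function of $u$, so it equals $\mathbb E\{Y_i\mid u\}$. With $a=(a_i(X_i))_i$, it follows that $\mathbb E\{(Y-\mathbb E\{Y\mid u\})^Ta\}=0$.

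Let $\Psi(a)=\log\sum_\upsilon\pi(\upsilon)e^{a^T\upsilon}$, so that $\mathbb E\{Y\mid X\}=\nabla\Psi(a)$. If $a'$ is a conditionally independent copy of $a$ given $u$, the last identity becomes

$$
\mathbb E\big\{(\nabla\Psi(a)-\nabla\Psi(a'))^T(a-a')\big\}=0 .
$$

The function $\Psi$ is convex with a Lipschitz gradient, so the integrand is at least a positive multiple of $|\nabla\Psi(a)-\nabla\Psi(a')|^2$. Hence $\mathbb E\{Y\mid X\}$ is almost surely a function of $u$, and it equals $\mathbb E\{Y\mid u\}$. ∎

## 7 Conclusions

We determined the worst-case cost of training each embedding for its owner alone. In both linear cordial games, it is given exactly by a semidefinite program, with no model for the labels. With raw messages, diagonal stability decides whether the cost is finite, and a simple stochastic algorithm meets the bound.

When the optimal excess loss is positive, our training guarantee concerns weighted time averages. We do not claim convergence of the iterates in that case, or optimality of the rate. When $\gamma=1$ and zero excess loss is attainable, bad equilibria can exist, but we have not determined when Algorithm 1 escapes them. Finally, our analysis of raw messages uses a projection common to all agents, so sparse communication graphs need a different argument.

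## Appendix A. Proof of Lemma 7

Let $\mathbb E_t$ denote expectation given the initialization and the first $t$ samples. We use the theorem of Robbins and Siegmund (1971) in the following form. Suppose that nonnegative adapted sequences satisfy

$$
\mathbb E_t\,x_{t+1}\le(1+\alpha_t)x_t+\beta_t-\mu_t,
$$

and that $\sum_t(\alpha_t+\beta_t)<\infty$ almost surely. Then, almost surely, $x_t$ converges and $\sum_t\mu_t<\infty$.

All implied constants in this appendix are deterministic and independent of $t$. The step size conditions imply $\sum_t\varepsilon^2(t)<\infty$, because $\eta$ is bounded. They also imply $\sum_t\eta(t)=\infty$, because $2\varepsilon\le\eta+\varepsilon^2/\eta$.

**One step of the embeddings.** If $M_iM_i^T=I$, then for every matrix $Z$,

$$
\begin{gathered}
\|\Pi[M_i+Z]-M_i\|\le2\|Z\|,\\
\Pi[M_i+Z]-M_i=Z-\tfrac12(ZM_i^T+M_iZ^T)M_i+O(\|Z\|^2).
\end{gathered}\tag{10}
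$$

The first bound holds because $\Pi$ returns a nearest point. For $\|Z\|\le1/4$, the second is the Taylor expansion of $\Pi[C]=(CC^T)^{-1/2}C$. For larger $Z$, it follows from the first.

Since $M\Sigma M^T\succeq\lambda I$, the map $\Theta^\circ$ is bounded and Lipschitz on the matrices $M$ with orthonormal rows. Let $h_t$ be the block diagonal matrix with blocks $h_{t,i}=\mathbb E_t\{r_{t,i}X_i^T\}$. The stacked residual at iteration $t$ is $R=(Y-y)+r_t-\Delta_tu$. Using $Y-y\perp H$, $r_t\perp S$, $|u|\le|X|$ and the moment assumptions, we obtain

$$
\begin{gathered}
\mathbb E_t\{Ru^T\}=-\Delta_tM(t)\Sigma M(t)^T,\qquad\mathbb E_t\{R_iX_i^T\}=h_{t,i}+O(\|\Delta_t\|),\\
\mathbb E_t\{|R|^2|X|^2\}=O(1+\|\Delta_t\|^2).
\end{gathered}\tag{11}
$$

Moreover, $h_{t,i}M_i(t)^T=\mathbb E_t\{r_{t,i}u_i^T\}=0$. Thus $h_{t,i}$ contributes nothing to the correction term in (10). For $\xi_t=M(t+1)-M(t)$, this gives

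$$
\mathbb E_t\,\xi_t=\varepsilon(t)h_t+O(b_t),\qquad\mathbb E_t\|\xi_t\|^2=O\big(\varepsilon^2(t)(1+\|\Delta_t\|^2)\big).\tag{12}
$$

**Tracking.** By (11),

$$
\mathbb E_t\|\Delta_t+\eta(t)Ru^T\|^2\le(1-2\lambda\eta(t))\|\Delta_t\|^2+O\big(\eta^2(t)(1+\|\Delta_t\|^2)\big).
$$

We also have $\Delta_{t+1}=\Delta_t+\eta(t)Ru^T+O(\|\xi_t\|)$. Apply the inequality $\|C+C'\|^2\le(1+\theta)\|C\|^2+(1+1/\theta)\|C'\|^2$ with $\theta=\lambda\eta(t)$, and then (12), to get

$$
\mathbb E_t\|\Delta_{t+1}\|^2\le(1-\lambda\eta(t))\|\Delta_t\|^2+O\Big(\eta^2(t)+\frac{\varepsilon^2(t)}{\eta(t)}\Big)\big(1+\|\Delta_t\|^2\big).
$$

By the Robbins–Siegmund theorem, $\|\Delta_t\|^2$ converges and $\sum_t\eta(t)\|\Delta_t\|^2<\infty$ almost surely. Since $\sum_t\eta(t)=\infty$, the limit is zero. The bound $2\varepsilon\|\Delta_t\|\le\varepsilon^2/\eta+\eta\|\Delta_t\|^2$ then gives $\sum_tb_t<\infty$.

**Bounded sums.** The martingale $\sum_{t<T}(\xi_t-\mathbb E_t\xi_t)$ has bounded increments. By (12), their conditional second moments are almost surely summable, so the martingale converges almost surely. Summing (12) gives

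$$
\sum_{t<T}\varepsilon(t)h_t=M(T)-M(0)-\sum_{t<T}(\xi_t-\mathbb E_t\xi_t)+O\Big(\sum_{t<T}b_t\Big),
$$

and every term on the right is bounded in $T$. A local vector is $f=M'X$ for a block diagonal $M'$, and $\langle r_t,f\rangle=\operatorname{Tr}(h_tM'^T)$. The claim therefore holds for all local $f$ on a single event of probability one. ∎

## Appendix B. Proof of Theorem 2

### B.1 Part (a)

At a raw NE, the prediction has coordinates in $S$, and by (3) its error is orthogonal to $S$. The error is therefore $r$. By (3) again, $r$ is orthogonal to every local vector, including $Da$. Lemma 5 gives the bound.

In the residualized game,

$$
\mathcal E(u,\Lambda)=\|Py-u\|^2+\|(I-P)(y-\Lambda u)\|^2 .
$$

Agent $i$'s part of the second term does not depend on $u_i$, so every NE has $u=Py$. Each agent could switch to its row of $\Lambda$, so $\mathcal E^{\rm NE}\le\|(I-P)(y-\Lambda u)\|^2$.

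Let $z=a-u$, and let $D$ attain $\tau$. Since $Dz$ is local, $(I-P)\Lambda z=(I-P)(\Lambda-D)z$. Lemma 4, applied with zero messages, bounds the norm of this vector by $\sqrt\tau\|z\|$. By the triangle and Cauchy–Schwarz inequalities,

$$
\sqrt{\mathcal E^{\rm NE}}\le\|(I-P)(y-\Lambda a)\|+\sqrt\tau\,\|Py-a\|\le\sqrt{(1+\tau)\,\mathcal E(a,\Lambda)} .
$$

### B.2 Part (b)

We may assume that $\mathsf P<\infty$. To see this, note that $\gamma(\Lambda,\lambda)$ is the minimum, over the compact set of $D\in\mathcal D$ with $\|\Lambda-D\|\le\|\Lambda\|$, of a generalized eigenvalue that is continuous in $(D,\lambda)$. So $\gamma$ is continuous in $\lambda\in(0,1]$, and $\gamma(\Lambda,1)<1$ by (7). If $\gamma(\Lambda,\lambda)=1$, we can increase $\lambda$ to a value at which $c<\mathsf P<\infty$. This only strengthens Assumption 1.

We treat both games together by writing

$$
\hat Y_i(u,C)=\sum_jC_{ij}u_j^{(i)} .
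$$

In the raw game, $u^{(i)}=u$. In the residualized game, $u_i^{(i)}=u_i$ and $u_j^{(i)}=u_j-P_{H_i}u_j$ for $j\ne i$. This defines $\hat Y$ as a bilinear function of a local vector $u$ and an arbitrary $n\times n$ matrix $C$.

**The instance.** Take $W$ and $z$ from Lemma 6, with $g=\gamma$ or $g=\tau$ according to the game. Let $V\sim\mathcal N(0,I_n)$ be independent of $W$, and let $X_i=(V_i,W_i)$. Assumption 1 holds. The vector $q=(I-P)\Lambda z$ is independent of $V$ and satisfies $Pq=0$ and $\|q\|^2=g>0$.

Let $\mathcal W$ be the space of local vectors that depend only on $W$. Choose $w\in\mathcal W$ to minimize the norm of $\delta_0=q-\hat Y(w,\Lambda)$. For a scalar $\theta$, the candidate $\theta z$ gives squared norm $\gamma-2\theta\gamma+\theta^2$ in the raw game, and $\theta^2+(1-\theta)^2\tau$ in the residualized game. Minimizing over $\theta$ gives, in both cases,

$$
\|\delta_0\|^2\le g/\mathsf P .\tag{13}
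$$

Let $K$ be large. In the rest of this subsection, implied constants do not depend on $K$. Let $F$ be the $n\times n$ matrix whose $i$-th block row is $-\mathbb E\{\delta_{0,i}\,w^{(i)T}\}/K$. Define

$$
J=K\Lambda+F,\qquad Y=JV+q,\qquad a=KV+w,\qquad\delta=\delta_0+FV .
$$

Then $Y=y=\hat Y(a,\Lambda)+\delta$, and $\|\delta\|^2=\|\delta_0\|^2+O(K^{-2})$.

**The profile $(a,\Lambda)$ is the unique optimum.** Since $a^{(i)}=KV+w^{(i)}$, the choice of $F$ gives $\mathbb E\{\delta_i\,a^{(i)T}\}=0$. Hence $\langle\delta,\hat Y(a,C)\rangle=0$ for every matrix $C$. The choice of $w$ gives $\langle\delta,\hat Y(w',\Lambda)\rangle=0$ for every $w'\in\mathcal W$. Every local vector has the form $Da+w'$ with $D\in\mathcal D$ and $w'\in\mathcal W$, and $\hat Y(Da,\Lambda)=\hat Y(a,\Lambda D)$. Therefore

$$
\langle\delta,\hat Y(a,C)\rangle=\langle\delta,\hat Y(f,\Lambda)\rangle=0\qquad\text{for all }C\text{ and all local }f.\tag{14}
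$$

Suppose that a profile $(u,\Lambda')$ has loss at most $\|\delta\|^2$, and let $v=\hat Y(u,\Lambda')-\hat Y(a,\Lambda)$. Then $\|v\|^2\le2\langle\delta,v\rangle$, so $\|v\|=O(1)$.

For each $i$, the linear map $f\mapsto\sum_jf_j^{(i)}$ on local vectors is injective by (1), and it does not depend on $K$. Applying it to $f_j=\Lambda'_{ij}u_j-\Lambda_{ij}a_j$ gives

$$
\|\Lambda'_{ij}u_j-\Lambda_{ij}a_j\|=O(\|v\|)\qquad\text{for all }i,j.
$$

The terms with $i=j$ give $\|u-a\|=O(\|v\|)$. It follows that $\|(\Lambda'_{ij}-\Lambda_{ij})u_j\|=O(\|v\|)$. Since $\|u_j-KV_j\|=O(1)$, we get $\|\Lambda'-\Lambda\|=O(\|v\|/K)$. By bilinearity and (14),

$$
\|v\|^2\le2\langle\delta,v\rangle=2\big\langle\delta,\hat Y(u-a,\Lambda'-\Lambda)\big\rangle=O(\|v\|^2/K).
$$

For large $K$ this forces $v=0$, and hence $(u,\Lambda')=(a,\Lambda)$.

**An inefficient equilibrium.** For large $K$, the matrix $\operatorname{bd}(J)$ is invertible. In both games, the profile $(\operatorname{bd}(J)V,\ J\operatorname{bd}(J)^{-1})$ predicts $JV$. Its error $q$ satisfies (3), so it is an NE, with loss $g$. By (13), $g>c\|\delta\|^2$ for large $K$.

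**Uniqueness of the equilibrium.** In the residualized game, every NE has $u=PY=\operatorname{bd}(J)V$. The coordinates of this vector are linearly independent, so the least squares coordination weights are unique.

In the raw game, let $D$ attain $\gamma<1$. Take arbitrary messages $u$, and let $\zeta=KQV$. Then

$$
r=(\Lambda+F/K)\zeta+q-P_Sq .\tag{15}
$$

We first show that

$$
\|P_Sq\|\le2\|q\|\,\|\zeta\|/K .\tag{16}
$$

This is immediate if $\|\zeta\|\ge K/2$. Otherwise, $P_SV=V-\zeta/K$ satisfies $\|x^TP_SV\|\ge|x|/2$ for all $x\in\mathbb R^n$. Since $\dim S\le n$, every unit vector $s\in S$ is then $x^TP_SV$ for some $|x|\le2$. Each scalar coordinate $q_k$ is orthogonal to $V$, so

$$
|\langle q_k,s\rangle|=|\langle q_k,x^T\zeta\rangle|/K\le2\|q_k\|\,\|\zeta\|/K .
$$

Maximizing over $s$, squaring and summing over $k$ proves (16).

Next, let $\omega_i=K(V_i-P_{S_i}V_i)$. The vector $\omega$ is local and $Q\omega=\zeta$. Lemma 4 gives $\|\omega\|\le\|\zeta\|/\sqrt\lambda$. Since $q$ is orthogonal to local vectors, (16) yields

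$$
\langle Qq,D\zeta\rangle=\langle Qq,D\omega\rangle=-\langle P_Sq,D\omega\rangle=O(\|\zeta\|^2/K).
$$

Lemma 4 also gives

$$
\langle\Lambda\zeta,D\zeta\rangle\ge(1-\sqrt\gamma)\|\Lambda\zeta\|^2\ge(1-\sqrt\gamma)\lambda\|\zeta\|^2 .
$$

The implied constants do not depend on $u$. Substituting into (15), for large $K$ and all messages $u$,

$$
\langle r,KDV\rangle=\langle r,D\zeta\rangle\ge\tfrac12(1-\sqrt\gamma)\lambda\,\|\zeta\|^2 .\tag{17}
$$

At an NE the left side vanishes, so $\zeta=0$. Then $S$ is the span of $V$, and the prediction is $JV$. By (1), this prediction determines the profile.

### B.3 Part (c)

If $\gamma<1$, then (4) and (5) give

$$
D^T\Phi(\Lambda)+\Phi(\Lambda)^TD\succeq D^TD+(1-\gamma)\Phi(\Lambda^T\Lambda)\succ0 .
$$

Conversely, suppose that condition 2 holds. After multiplying $D$ by a small positive number, we have $D^T\Phi(\Lambda)+\Phi(\Lambda)^TD-D^TD\succ0$. Then (4) holds with some $g<1$. So conditions 1 and 2 are equivalent.

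Condition 1 implies condition 3 by part (a). Finally, suppose that $\gamma=1$. Lemma 6 gives $z$ with $\|\Lambda z\|=1$ and $P\Lambda z=0$. Take $X_i=(V_i,W_i)$ as above, and let $Y=\Lambda(V+z)$. The profile $(V+z,\Lambda)$ has zero loss. The profile $(V,\Lambda)$ satisfies (3) and has loss 1, so condition 3 fails. ∎

## Appendix C. Proof of Theorem 3

We work on the event of Lemma 7. Since $r_t\perp S$,

$$
\mathcal E_t=\|r_t\|^2+\|\Delta_tM(t)X\|^2=\|r_t\|^2+O(\|\Delta_t\|^2).
$$

We have $\Delta_t\to0$ and $\sum_t\varepsilon(t)\|\Delta_t\|^2<\infty$. It therefore suffices to prove each claim with $\|r_t\|^2$ in place of $\mathcal E_t$.

**Part (a).** Multiplying Lemma 5 by $\varepsilon(t)$ and summing gives

$$
(1-\gamma)\sum_{t<T}\varepsilon(t)\|r_t\|^2\le s_T\,\mathcal E(a,\Lambda)+2\sum_{t<T}\varepsilon(t)\langle r_t,Da\rangle .\tag{18}
$$

The last sum is bounded by Lemma 7. Dividing by $(1-\gamma)s_T$ proves the claim.

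**Part (b).** Now (18) gives $\sum_t\varepsilon(t)\|r_t\|^2<\infty$. Using the weights $\Theta^\circ(M(t))$ with the messages of iteration $t+1$ cannot beat their optimal weights, so

$$
\|r_{t+1}\|^2\le\|r_t-\Theta^\circ(M(t))\,\xi_tX\|^2=\|r_t\|^2-2\big\langle r_t,\Theta^\circ(M(t))\,\xi_tX\big\rangle+O(\|\xi_t\|^2),
$$

where $X$ is an independent sample. Bessel's inequality gives $\|h_t\|\le\|r_t\|\le\|y\|$. Taking conditional expectations and using (12),

$$
\mathbb E_t\|r_{t+1}\|^2\le\|r_t\|^2+O\big(\varepsilon(t)\|r_t\|^2+b_t\big).
$$

The error terms are almost surely summable, so $\|r_t\|^2$ converges by the Robbins–Siegmund theorem. Its limit is zero, because $\sum_t\varepsilon(t)=\infty$.

**Part (c).** Let $\zeta_t$ be the vector $\zeta$ of Appendix B.2 for the messages of iteration $t$. Inequality (17) and Lemma 7, with $f=KDV$, give $\sum_t\varepsilon(t)\|\zeta_t\|^2<\infty$. By (15) and (16), $\|r_t-q\|=O(\|\zeta_t\|)$. Hence the weighted average of $\|r_t-q\|^2$ tends to zero. By Cauchy–Schwarz, the weighted average of $\|r_t\|^2$ tends to $\|q\|^2=\mathcal E^{\rm NE}$. ∎
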